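# The Sensor Threshold p(p+1) for Strictly Stealthy Insider Attacks on Large Gaussian Distributed Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weerakkody, Liu, Son and Sinopoli showed that $p$ sensors suffice to exclude perfect attacks by $p$ nodes on a distributed control system, and they found the minimum number of links. We determine what is needed when an attack only has to preserve the *distribution* of the measurements. The system is stable and stationary, with independent Gaussian noise at each of its $n$ agents. Compromised agents pool the messages they receive and may overwrite their own states. We call the system secure if every such attack that preserves the law of the measurements also preserves their joint law with the state. For every graph and all weights, security against $p$ agents requires $p(p+1)$ sensors once $n\ge 2p^2(p+1)^2$. For $p\ge2$ and sufficiently large $n$ this bound is exact. It is attained with no more links than are needed against perfect attacks, even if sensors can be compromised too. For attacks on agents only, an explicit platoon shows that the optimal number of sensors is $\Theta(\min\{n,p^2\})$ for all $n$ and $p$.

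## I. Introduction

Power grids, sensor networks and vehicle formations are commonly run as distributed control systems (DCS), in which each agent acts on data from a few neighbors. An operator usually measures only a small part of such a network. From these measurements it must decide whether some agents have been taken over.

Graph conditions for this task are well understood when an attack must be hidden along each trajectory. In [2], connectivity determines how many malicious nodes a linear iteration tolerates. In [3], undetectable attacks are related to zero dynamics and structural left invertibility. Weerakkody, Liu, Son and Sinopoli [1] use vertex separators to solve the design problem for *perfect attacks*, which leave the output trajectory unchanged. With $n$ agents and $p$ compromised nodes, they show that $m=p$ sensors are necessary and sufficient. For $m\ge p$ the minimum number of links, counting self loops, is $np+n-m$. It is $(n-m)p+n$ if sensors cannot be attacked. The method is extended to zero dynamics attacks in [4].

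In a noisy system, an attack that preserves the law of the outputs already defeats every detector. Such attacks are called strictly stealthy in [5], and [6] relates them to left invertibility under a different information pattern. Replay [7] and sign reversal of innovations [8] are familiar attacks on the statistics of the data, and [9] treats the signals an adversary reads as a resource. For relay channels, [10] characterizes detectability by a non-manipulability condition on the observed distribution. To our knowledge, the sensor and link requirements of a DCS against strictly stealthy insiders have not been determined.

In this article we determine them, for stationary systems with independent Gaussian noise and insiders that can overwrite their own states. The lower bound comes from the remedy of [1] itself. To prevent perfect attacks, each unobserved agent must transmit to $p$ others. In a large network, some $p$ agents then see $p(p+1)$ states between them. With fewer sensors than that, some combination of these states is independent of all measurements, and an insider can use it in place of its own noise.

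This gives our main lower bound (Theorem 6). Theorem 8 matches it for $p\ge2$ and large $n$, with exactly the link counts of [1] and against nonlinear, randomized and time-varying attacks. The link counts of [1] therefore survive the stronger requirement, while the sensor count rises from $p$ to $p(p+1)$.

Section II describes the system. Section III defines the attacks and gives algebraic conditions for security, which Section IV translates into graph conditions. Section V proves the two main theorems. Section VI treats platoons, and Section VII concludes.

## II. System Model

The agents form the set $\mathcal X=\{1,\dots,n\}$ and communicate over a digraph $\mathcal G$ with a self loop at every agent. Let $N_i^I$ and $N_i^O$ be the sets of agents that send to $i$ and receive from $i$. Both contain $i$. For $X\subseteq\mathcal X$, let $N^I(X)$ and $N^O(X)$ be the corresponding unions, and put
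$$\partial^I X=N^I(X)\setminus X,\qquad \partial^O X=N^O(X)\setminus X .$$

Each agent in a set $O$ of size $m$ has its own sensor. As in [1],
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=x_O(k),$$
where $A$ is stable, $a_{ij}=0$ unless $j\in N_i^I$, and the $w(k)\sim\mathcal N(0,Q)$ are IID. **We assume throughout that $Q=\mathrm{diag}(q_1,\dots,q_n)>0$ and that $x$ is the stationary solution on $\mathbb Z$.** Subscripts select entries and submatrices. "Almost every $A$" refers to Lebesgue measure on the entries allowed by $\mathcal G$.

Let $z$ be the forward shift. For a real rational matrix $P$, write $P^*(z)=P(1/z)^{\mathsf T}$. Define
$$M=zI-A,\qquad T=M^{-1},\qquad S=TQT^* .$$
Then $x=Tw$, and its spectral density $S$ is positive definite on the unit circle.

A rational matrix without poles on the unit circle acts, through its Laurent series, on any process whose $L^2$ norms grow at most polynomially. Two processes $P_1w$ and $P_2w$ are independent if and only if $P_1QP_2^*=0$. We write $\overset d=$ for equality in law of entire processes.

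## III. Attack Model

### A. Attack Description

A compromised set $F$ consists of a set $F_a$ of agents and the sensors of a set $F_s\subseteq O$. Following [1], $\mathcal F_{xy}$ is the family with $|F_a|+|F_s|\le p$, and $\mathcal F_x$ is its subfamily with $F_s=\emptyset$. Put
$$H=O\setminus F_s,\qquad U=\mathcal X\setminus H,\qquad R=N^I(F_a)\cup F_s .$$
The states in $H$ are reported honestly. The states in $R$ are those that the compromised nodes see in normal operation.

The attack starts at time $0$. Thus $x^a(k)=x(k)$ for $k\le0$, and
$$x^a(k+1)=Ax^a(k)+Bu(k)+w(k),\qquad y^a(k)=(x^a_H(k),r(k)).$$
Here $B$ consists of the columns of the identity indexed by $F_a$, and $r$ collects the reports of the compromised sensors. For $k<0$ we have $u(k)=0$ and $r(k)=x_{F_s}(k)$.

For $k\ge0$, the values $u(k)$ and $r(k)$ are arbitrary measurable functions of $(x^a_R(t),w_{F_a}(t))_{t\le k}$ and of a random seed $\omega$ independent of $w$. Access to $w_i(k)$ means that agent $i$ can overwrite its next state. This is natural when the state is a stored number, such as a consensus variable. The adversary knows the model but taps no further links.

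For $i\in F_a$, the noise $w_i(k)=x_i(k+1)-(Ax(k))_i$ is a function of $x_R$. Induction on $k$ gives
$$(x^a_R,r)\ \text{ is a function of }\ (x_R,\omega).\tag{1}$$

**Definition 1.** An attack is *strictly stealthy* if $y^a\overset d=y$, and *vacuous* if $(x^a,y^a)\overset d=(x,y)$. The system is *statistically secure* against $F$ if every strictly stealthy attack by $F$ is vacuous. Security against a family means security against each of its members.

Vacuous attacks cannot be excluded, since an agent may always replace its noise by a fresh copy. A perfect attack is strictly stealthy and shifts the mean of the state. Statistical security therefore implies the security required in [1].

### B. Conditions for Statistical Security

**Theorem 2.** *The system is statistically secure against $F$ if*

- **(C1)** *$S_{H,R}$ has full column rank over $\mathbb R(z)$, and*
- **(C2)** *$T_{H,F_a}(\zeta)$ has full column rank for every complex $\zeta$ with $|\zeta|>1$.*

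*If $F_s=\emptyset$, both conditions are also necessary.*

*Proof. Necessity of (C1).* Suppose $S_{O,R}\lambda=0$ for a nonzero real polynomial vector $\lambda$. Multiply $\lambda$ by $\det(I-zA)$, and set $\xi=\lambda^*x_R$. The cross-spectrum of $y$ and $\xi$ is $S_{O,R}\lambda=0$, so these processes are independent.

The row $\lambda^*T_{R,\mathcal X}$ is a nonzero polynomial in $1/z$ without constant term. Hence, for some $\tau\ge2$, $\xi(k)$ is a nonzero linear function of $w(k-\tau+1),\dots,w(k-1)$. The adversary knows $\xi(k)$ at time $k$, because it can subtract the effect of its earlier inputs from $x_R^a$.

Fix $i\in F_a$ and scale $\xi$ to have variance $q_i$. Let
$$u_i(k)=\xi(k)-w_i(k)\quad\text{for }k=\tau,2\tau,\dots,\tag{2}$$
with all other inputs zero. The sequences $\alpha=(\xi(l\tau))_{l\ge1}$ and $\beta=(w_i(l\tau))_{l\ge1}$ are IID $\mathcal N(0,q_i)$ and independent of each other, since their terms involve disjoint times.

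Let $y^\circ$ be the output obtained by setting the samples $\beta$ to zero. Then $y=y^\circ+\Phi\beta$ and $y^a=y^\circ+\Phi\alpha$ for the same linear map $\Phi$. The sequence $\beta$ is independent of $y^\circ$. So is $\alpha$, because it is uncorrelated with $y$ and $\beta$, and all these variables are jointly Gaussian. Thus $y^a\overset d=y$.

Now consider the two functionals
$$x_i(\tau+1)-(Ax(\tau))_i\pm(\lambda^*x_R)(\tau).$$
Each has variance $2q_i$ on $x$. On $x^a$ their variances are $4q_i$ and $0$. The attack is not vacuous, and the laws of $x^a$ and $x$ are in fact mutually singular.

*Necessity of (C2).* We use a sign reversal in the spirit of [8]. Suppose $T_{O,F_a}(\zeta)v=0$ with $v\ne0$ and $|\zeta|>1$. Rescale $v$ so that $\gamma(k)=\mathrm{Re}(\zeta^kv)$ has $\gamma(-1)\ne0$. The two-sided input $\gamma$ produces zero output. Split it as $\gamma_-+\gamma_+$, supported on $k<0$ and $k\ge0$, and put
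$$\theta=\frac{\sum_{k<0}\gamma(k)^{\mathsf T}Q_{F_a,F_a}^{-1}w_{F_a}(k)}{\sum_{k<0}\gamma(k)^{\mathsf T}Q_{F_a,F_a}^{-1}\gamma(k)} .$$
The reflected noise $w-2\theta B\gamma_-$ has the law of $w$. It produces the same output as the attack $u=2\theta\gamma_+$, which is therefore strictly stealthy. This attack is not vacuous, since $x^a(k+1)-Ax^a(k)$ has unbounded variance.

*Sufficiency.* Consider any strictly stealthy attack.

*Step 1: the attack grows at most polynomially.* This is trivial if $F_a=\emptyset$. Otherwise let $d_0$ be the greatest common divisor of the maximal minors of the polynomial matrix $\det(M)\,T_{H,F_a}$. By (C2), $d_0$ has no root with $|\zeta|>1$. Combining adjugates by Bézout's identity gives a polynomial matrix $L_0$ with $L_0T_{H,F_a}=d_0I$. Since $u$ vanishes at negative times,
$$d_0u=L_0(x^a_H-x_H).$$
The right side is bounded in $L^2$, because $x_H^a\overset d=x_H$. Solving this recursion forward shows that $u$, and hence $x^a$, grows at most polynomially in $L^2$.

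*Step 2: the part of the state that the adversary cannot see is unchanged.* Put
$$\Pi=S_{\mathcal X,R}S_{R,R}^{-1},\qquad E=T-\Pi T_{R,\mathcal X},\qquad e=Ew .$$
These filters have no poles on the unit circle. Since $EQ(T_{R,\mathcal X})^*=0$, the process $e$ is independent of $x_R$, and hence of $w_{F_a}$. Therefore $EQB=0$. As $Q$ is diagonal and positive, $EB=0$. It follows that
$$x=\Pi x_R+e,\qquad x^a=\Pi x^a_R+e,\tag{3}$$
with the same $e$. By (1), $e$ is also independent of $(x^a_R,r)$.

*Step 3: deconvolution.* By (C1), there are a polynomial matrix $L$ and a scalar polynomial $d\neq0$ with $L\Pi_{H,R}=dI$. Stealthiness and (3) give
$$(d\,x^a_R+Le_H,\ r)\overset d=(d\,x_R+Le_H,\ x_{F_s}).$$
Gaussian characteristic functions never vanish. Dividing by that of $Le_H$ in each finite-dimensional marginal yields
$$(d\,x^a_R,\ r)\overset d=(d\,x_R,\ x_{F_s}).\tag{4}$$

*Step 4: removal of $d$.* Write $d=(z-\zeta)d'$ over $\mathbb C$. Let $s$ be either $d'x_R$ or $d'x^a_R$, and put $f=(z-\zeta)s$. If $|\zeta|>1$, polynomial growth gives
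$$s(k)=-\sum_{t\ge0}\zeta^{-t-1}f(k+t)\quad\text{in }L^2 .$$
If $|\zeta|\le1$, use
$$\sum_{t=1}^{l}\zeta^{t-1}f(k-t)=s(k)-\zeta^ls(k-l).$$
At all sufficiently negative times, $s$ agrees with a centered stationary process with summable autocovariance. The Cesàro means over $l$ of the last term therefore tend to zero in $L^2$.

In both cases $s(k)$ is an $L^2$ limit of finite linear combinations of $f$, with the same coefficients for both choices of $s$. Thus (4) holds with $d'$ in place of $d$. Removing all factors gives $(x_R^a,r)\overset d=(x_R,x_{F_s})$. By (3) and the independence of $e$, the attack is vacuous. ∎

**Remark 3.** The ability to overwrite is essential to the necessity of (C1). Suppose $F_s=\emptyset$ and that $u(k)$ must be independent of $w(k),w(k+1),\dots$, as in [5]. Suppose also that the system with unknown input $u$ is strongly observable. Then a finite filter of $y^a$ returns $u(k)$ plus a linear function of those noises, and strict stealthiness forces $u(k)=0$. Our lower bound makes no claim about this weaker adversary.

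## IV. Vertex Separators and Statistical Security

Condition (C1) is governed by separators in a graph $\mathcal G_F$ with three layers, which are disjoint copies of $U$, $\mathcal X$ and $\mathcal X\setminus R$. A vertex $v$ of the first layer points to the copies of $N_v^O$ in the second. A vertex $j$ of the second layer points to the copies of $N_j^I\setminus R$ in the third.

The next theorem is a variant of trek separation [11], which was extended to spectral densities in [12]. We prove the form we need.

**Theorem 4.** *For fixed $\mathcal G$, $O$, $Q$ and $F$, the following are equivalent.*

1. *(C1) holds for some stable $A$.*
2. *(C1) holds for almost every stable $A$.*
3. *Every vertex set meeting all paths from the first to the third layer of $\mathcal G_F$ has at least $|U|$ vertices.*
4. *For all nonempty $X\subseteq U$ and all $Y\subseteq N^O(X)$,*
$$|\partial^OX|+|N^I(Y)\setminus R|\ \ge\ |Y|.\tag{5}$$

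*Proof.* Let $J=S^{-1}=M^*Q^{-1}M$. The map $\lambda\mapsto\delta=S_{\mathcal X,R}\lambda$ identifies $\ker S_{H,R}$ with the vectors $\delta$ supported on $U$ for which $J\delta$ is supported on $R$. Hence (C1) holds if and only if $J_{\mathcal X\setminus R,U}$ has full column rank. For $W\subseteq\mathcal X\setminus R$ with $|W|=|U|$, the Cauchy–Binet formula gives
$$\det J_{W,U}(z)=\sum_{|Z|=|U|}\det M_{Z,W}(1/z)\,\det M_{Z,U}(z)\prod_{j\in Z}q_j^{-1}.$$
A nonzero term yields $|U|$ disjoint paths across $\mathcal G_F$. So statement 1 implies statement 3.

Given statement 3, Menger's theorem supplies such paths. Let $Z$ be their middle vertices and $W$ their ends. The allowed entries of $M(1)=I-A$ are free, and can be chosen so that the term of $Z$ is nonzero at $z=1$. Scaling each row $j$ of $M(1)$ by $t_j$ multiplies the terms by the distinct monomials $\prod_{j\in Z}t_j^2$, so the sum is nonzero for some scaling. Thus $\det J_{W,U}(1)$ is a nonzero polynomial in $A$. This proves statement 2, which implies statement 1.

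Finally, consider a separator that leaves exactly $X$ in the first layer and exactly $Y$ among the vertices $N^O(X)$ of the second. Its smallest possible size is
$$|U\setminus X|+|N^O(X)\setminus Y|+|N^I(Y)\setminus R|.$$
This is at least $|U|$ exactly when (5) holds. ∎

Since $|N^I(Y)\setminus R|\ge|Y|+|\partial^IY|-|R|$, inequality (5) follows from
$$|\partial^OX|+|\partial^IY|\ge|R|.\tag{6}$$

**Lemma 5.** *Suppose $|\partial^OX|\ge|F_a|$ for every nonempty $X\subseteq U$, with strict inequality when $|X|\ge2$. Then (C2) holds for almost every stable $A$ with all $|a_{ii}|\le1$.*

*Proof.* Suppose $T_{H,F_a}(\zeta)v=0$ with $v\ne0$ and $|\zeta|>1$. The vector $\delta=T(\zeta)Bv$ has nonempty support $X\subseteq U$ and satisfies
$$((\zeta I-A)\delta)_j=0\qquad\text{for }j\in N^O(X)\setminus F_a .$$
The number $\nu$ of these equations is at least $|X|+|\partial^OX|-|F_a|$.

Normalize one entry of $\delta$ to $1$. The pairs $(\zeta,\delta)$ then have complex dimension $|X|$. For each pair, the equations are nontrivial affine conditions on $\nu$ different rows of $A$. If $\nu>|X|$, the matrices admitting a solution with support $X$ therefore lie in a proper algebraic set, which is null.

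Otherwise $X=\{l\}$ and $\nu=1$. The single equation is either $a_{jl}=0$, a null condition, or $\zeta=a_{ll}$, which is excluded. There are finitely many supports, so the lemma follows. ∎

## V. Minimal Design of Statistically Secure Systems

We now consider the analogue of the design problems of [1].

**Problem 1.** Choose $\mathcal G$, $O$ and $A$ so that the system is statistically secure against $\mathcal F_x$, or against $\mathcal F_{xy}$. Minimize first the number of sensors and then the number of links.

Put $\kappa=p(p+1)$.

**Theorem 6.** *For every graph and every stable $A$, statistical security against $\mathcal F_x$ requires*
$$m\ \ge\ \frac{n\kappa}{n+2\kappa}.$$
*In particular, $m\ge p(p+1)$ whenever $n>2\kappa(\kappa-1)$. The same bounds hold for $\mathcal F_{xy}$.*

*Proof.* We first recall the degree bound of [1]: every unobserved agent $v$ has $|N_v^O|\ge p+1$. Otherwise the adversary takes $F_a=N_v^O$, adds $1$ to $x_v(1)$, and cancels its effect on $x(2)$. This changes no output and is not vacuous.

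Now draw $p$ agents independently and uniformly, and let $F_a$ be the set drawn. An unobserved agent $v$ lies in $R$ exactly when $F_a$ meets $N_v^O$. This has probability at least
$$1-\Big(1-\frac{p+1}{n}\Big)^p\ge\frac{\kappa}{n+\kappa},$$
where we used $(1-t)^p\le(1+pt)^{-1}$ for $0\le t\le 1$.

By Theorem 2, every draw satisfies (C1), so $m\ge|R|$. Taking expectations gives $m\ge(n-m)\kappa/(n+\kappa)$, which rearranges to the stated bound. That bound exceeds $\kappa-1$ when $n>2\kappa(\kappa-1)$. Finally, $\mathcal F_x\subseteq\mathcal F_{xy}$. ∎

**Remark 7.** Among systems without perfect attacks, a quadratic bound remains even if only the honest agents' states matter. Let $n>2\kappa(\kappa-1)$ and $m<p^2-p-1$. The same averaging finds at most $p-1$ agents that read at least $p^2-1$ states. Add an unobserved agent $i$ to them. More than $m$ of the states read are honest, so $\xi$ in (2) can be formed from honest states alone.

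The degree bound, applied to the nonzero weights, gives an honest $j$ with $a_{ji}\ne0$. The attack changes the covariance of $x_j(\tau+2)$ and $\xi(\tau)$ by $a_{ji}q_i$. It therefore changes the joint law of the honest states.

The matching construction uses a standard fact.

> For each $p\ge2$ there is $h>0$ with the following property. For every $g$ and all sufficiently large $n$, some simple $2p$-regular graph on $n$ vertices has no cycle of length at most $g$, and has at least $h\min\{|X|,n-|X|\}$ edges between every vertex set $X$ and its complement.

Indeed, a random regular graph has the girth property with probability bounded away from zero [13], and the expansion property with probability tending to one [14].

**Theorem 8.** *Let $p\ge2$ and $m\ge p(p+1)$, and let $n$ be sufficiently large in terms of $p$ and $m$. There are networks $\mathcal G_{xy}$ and $\mathcal G_x$, each with $n$ agents and $m$ sensors, that have*
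$$np+n-m\qquad\text{and}\qquad(n-m)p+n$$
*links respectively, counting self loops, and the following property. For each diagonal $Q>0$ and almost every stable $A$ with all $|a_{ii}|\le1$, they are statistically secure against $\mathcal F_{xy}$ and $\mathcal F_x$ respectively.*

*Proof. Construction.* Put
$$b=\lceil 2p(\kappa+m)/h\rceil+2,\qquad g=(p+1)^2b+\kappa,$$
and take a graph $\Gamma$ as above. Any set of at most $g$ vertices induces a forest in $\Gamma$. For large $n$ we can choose $O$ with pairwise distances greater than $b$.

Orient $\Gamma$ along an Euler tour, so that all in-degrees and out-degrees equal $p$. At each observed agent, delete one outgoing edge to obtain $\mathcal G_{xy}$, or all $p$ outgoing edges to obtain $\mathcal G_x$. Then add the self loops. The link counts are as stated. No vertex is adjacent to two observed agents, so
$$2\le p\le|N_j^I|\le p+1\quad\text{for every } j.\tag{7}$$

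Fix a feasible $F$ and let $c=|F_s|$, so that $c=0$ in the case of $\mathcal G_x$. Put $\rho=\kappa-pc$. Then $|F_a|\le p-c<\rho$ and $|R|\le(p+1)(p-c)+c=\rho$. Each agent in $U$ sends to $p$ other agents, except that those in $F_s$ send to $p-1$.

By Theorems 2 and 4, it suffices to verify (5) and the hypothesis of Lemma 5 for each nonempty $X\subseteq U$. The finitely many sets $F$ then exclude only a null set of weights.

*Case 1: $|X|>b$.* We show that $|\partial^OX|\ge\rho$, which gives both (6) and the hypothesis of Lemma 5.

Suppose not. Before the deletions, at most $p\kappa+pm$ edges left $X$, and equally many entered it. By expansion, the complement of $X$ has at most $b$ vertices. It therefore induces a forest in $\Gamma$, and the agents of $H$ lie in different trees.

Each tree has a vertex with no incoming edge from another vertex of that tree. By (7) this vertex has an in-neighbor other than itself, which must lie in $X$. Hence $|\partial^OX|\ge|H|=m-c\ge\rho$, a contradiction.

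*Case 2: $2\le|X|\le b$.* The set $N^I(N^O(X))\cup R$ has at most $g$ vertices, so it induces a forest. At least $p|X|-c$ edges other than loops start in $X$, and all lie within $N^O(X)$. Thus $|N^O(X)|\ge p|X|-c+1$, and
$$|\partial^OX|\ge(p-1)|X|+1-c\ge2p-1-c>|F_a|.\tag{8}$$

Let $Y\subseteq N^O(X)$ and $Y'=Y\setminus F_a$. If $Y'$ is empty, (8) implies (5). Otherwise count the non-loop edges ending in $Y'\cup F_a$, all of which lie in the forest. By (7),
$$|N^I(Y'\cup F_a)|\ge1+\sum_{j\in Y'\cup F_a}(|N_j^I|-1)\ge1+|Y'|+|N^I(F_a)|-|F_a|.$$
Removing $N^I(F_a)$ and $F_s$ gives
$$|N^I(Y)\setminus R|\ge1+|Y'|-p\ge|Y|-(2p-1-c).$$
Together with (8), this proves (5).

*Case 3: $X=\{v\}$.* Here $|\partial^OX|\ge p-c\ge|F_a|$. Since $|Y|\le|\partial^OX|+1$, inequality (5) can fail only if $Y=N_v^O$ and $N^I(Y)\subseteq R$.

Take $Y=N_v^O$, choose an in-neighbor $s\ne v$ of $v$, and put $D=\{s\}\cup\partial^OX\subseteq N^I(Y)$. No set $N_j^I$ contains two elements of $D$. For $j=v$ this holds because $\Gamma$ is simple. For $j\ne v$, two such elements would close a cycle of length three or four through $v$.

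Each compromised node thus contributes at most one element of $D$ to $R$, and the sensor of $v$ contributes none. If $v\notin F_s$, then $|D|=p+1$. If $v\in F_s$, then $|D|=p$ and at most $p-1$ nodes contribute. In either case $D\not\subseteq R$, so (5) holds. ∎

Statistical security excludes perfect attacks, so by [1] neither link count can be lowered. Theorems 6 and 8 therefore solve Problem 1 exactly for $p\ge2$ and sufficiently large $n$.

## VI. Example: Secure Platooning

Consider the first platoon of [1], with $m=p$ and $n\ge2p+1$. Each vehicle $i\le n-p$ transmits to $i+1,\dots,i+p$, and the last $p$ vehicles are observed. For generic weights, no $p$ vehicles have a perfect attack.

Nevertheless, a *single* vehicle violates statistical security, for every $p$ and all stable weights. Take $F_a=\{p+1\}$, $X=\{1\}$ and $Y=\{1,\dots,p+1\}$. Then $N^I(Y)=R$ and $|\partial^OX|=p<|Y|$, so (5) fails.

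The input (2) has the size of the noise, but $p$ vehicles can do much more damage. Fix positive weights in rows $2,\dots,n$, with each row summing to one, and let $a=a_{11}\in(0,1)$. The transfer function $\phi$ from $x_1$ to $x_n$ is stable, does not depend on $a$, and satisfies $\phi(1)=1$. The only part of $x_n-x_1$ that depends on $a$ is
$$\frac{\phi(z)-1}{z-a}\,w_1 .$$
Since $|z-1|\le2|z-a|$ on the unit circle, the nominal variance of $x_n-x_1$ stays bounded as $a\to1$.

Now let vehicles $2,\dots,p+1$ follow a simulated copy of vehicle 1, much as in a replay attack [7]. They set
$$\tilde x(0)=x_1(0),\qquad \tilde x(k+1)=a\tilde x(k)+\tilde w(k),\qquad u_j=a_{j1}(\tilde x-x_1),$$
where $\tilde w$ is an independent copy of $w_1$. The outputs keep their law. However, $x^a_n$ no longer depends on $w_1(0),w_1(1),\dots$, so
$$\liminf_{k\to\infty}\operatorname{Var}\big(x_n^a(k)-x_1^a(k)\big)\ge\frac{q_1}{1-a^2}.$$
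The attack thus multiplies the mean square disagreement between two honest vehicles by a factor that is unbounded as $a\to1$.

A secure platoon is obtained by spacing the links irregularly and observing both ends. By Bertrand's postulate there is a prime $\pi$ with $2p<\pi<4p$. Let
$$\Lambda=\{\,2\pi t+(t^2\bmod\pi):\ 0\le t\le2p\,\}.$$
This set has $2p+1$ elements, contains $0$, and lies in $[0,\ell]$ with $\ell=16p^2$. Its nonzero differences are all distinct [15].

**Theorem 9.** *For any $n$ and $p$, let vehicle $i$ transmit to the vehicles in $(i+\Lambda)\cap\mathcal X$. Observe the first $\ell$ and the last $\ell$ vehicles, or all vehicles if $n\le2\ell$. Then the platoon is statistically secure against $\mathcal F_x$ for almost every stable $A$.*

*Proof.* For a finite set $W\subset\mathbb Z$ and $1\le t\le|W|$, we have
$$|W\pm\Lambda|-|W|\ge2pt-\binom t2.\tag{9}$$
Indeed, deleting the largest element of $W$ deletes the largest element of $W\pm\Lambda$, so we may assume $|W|=t$. Two distinct translates of $\pm\Lambda$ share at most one point, and (9) follows.

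Let $X\subseteq U=\{\ell+1,\dots,n-\ell\}$ be nonempty and let $Y\subseteq N^O(X)$. Then $N^O(X)=X+\Lambda$ and $N^I(Y)=Y-\Lambda$. Taking $t=1$ in (9) gives $|\partial^OX|\ge2p>|F_a|$. This verifies the hypothesis of Lemma 5, and also (5) when $|Y|\le2p$.

When $|Y|>2p$, taking $t=2p$ gives $|\partial^IY|\ge p(2p+1)\ge|R|$, so (6) holds. Finally, $A$ is triangular, so stability implies $|a_{ii}|<1$. Theorems 2 and 4 and Lemma 5 complete the proof. ∎

Combining this with Theorem 6 gives the optimal order for every network size.

**Corollary 10.** *For all $n,p\ge1$, the least number $m^*$ of sensors permitting statistical security against $\mathcal F_x$ satisfies*
$$\tfrac13\min\{n,\,p(p+1)\}\ \le\ m^*\ \le\ \min\{n,\,32p^2\}.$$

## VII. Conclusion

The links that expose a perfect attack also supply information to compromised agents. We considered stationary systems with independent Gaussian noise and insiders that can overwrite their states. For $p\ge2$ and large networks, this information raises the number of sensors needed from $p$ to exactly $p(p+1)$, while the minimum number of links is unchanged.

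Like the guarantee in [1], ours concerns exact stealthiness and gives no detection rate. Quantitative versions remain open, as do the case of noise correlated across agents and the exact sensor count for small networks.
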